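# On the value of dependent candidates in multiproposal Markov chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiproposal Markov chain Monte Carlo algorithm draws $K$ candidates and moves to at most one of them. Much effort has gone into the joint law of the candidates, yet the general bound of Pozza and Zanella involves only their average marginal. We ask how much the joint law can be worth, and answer for arbitrary targets and marginals. First, their factor-$K$ Peskun ordering characterises the attainable reversible kernels, and independent candidates reproduce each of these with a slow-down of at most $e/(e-1)$, which is sharp. Secondly, classical Multiple-try Metropolis, with independent candidates and suitable weights, comes within a factor of three of every reversible scheme. In contrast, generalised Metropolis-Hastings schemes obey a ceiling that does not grow with $K$, and can lose a factor of order $K$. Thirdly, we give an exact formula and a Cheeger inequality for the best attainable spectral gap. On a Gaussian target with one slow direction, the best random walk schemes of the two families achieve speed-ups of order $(\log K)^2$ and $\log K$, respectively.

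## 1 Introduction

Multiproposal Markov chain Monte Carlo (MP-MCMC) algorithms examine several candidate states per iteration, typically in parallel. Designing one involves choosing the marginal law of the candidates, the dependence between them, and the rule that selects the next state. Multiple-try Metropolis (MTM) was introduced with independent candidates (Liu et al., 2000), and later combined with antithetic and stratified ones (Craiu and Lemieux, 2007; Bédard et al., 2012). Generalised Metropolis-Hastings (GMH) schemes often use positively dependent candidates, arranged in a star or a simplex (Tjelmeland, 2004; Calderhead, 2014; Holbrook, 2023).

Pozza and Zanella (2024) placed all these methods in one class. They proved that each of them is dominated by $K$ times a single proposal Metropolis-Hastings (MH) kernel, and that random walk schemes gain at most poly-logarithmically in $K$ on smooth, strongly log-concave targets. Neither result involves the dependence between the candidates. Since both are upper bounds, they leave room for a good coupling to come much closer to the limit than independent sampling can. They also do not rank MTM and GMH, a comparison left open there (Appendix A.3) and by Glatt-Holtz et al. (2026).

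In this paper we fix the target and the average marginal, and ask what can be gained from the remaining choices. We show that every reversible kernel allowed by the factor-$K$ bound is attainable, and that dependence is worth at most a factor $e/(e-1)\approx1.58$ (Theorem 1). Up to a factor of three, nothing beyond classical MTM is needed (Theorem 2), while the same statement for GMH fails by a factor of order $K$ (Theorem 3 and Example 3). We then determine the best attainable spectral gap (Theorem 4) and identify the bottlenecks that additional candidates can remove (Corollary 2). Section 4 shows that the two families remain separated for optimally tuned random walks on Gaussian targets.

As in Pozza and Zanella (2024), selection rules are unrestricted and resources are measured by the number of candidates. Our results therefore describe what the framework permits, and the optimal rules need not be cheap to evaluate. Proofs are collected in the Appendix.

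## 2 Clouds of candidates and selection rules

Let $\pi$ be a probability measure, other than a point mass, on a standard Borel space $\mathbb X$. A *cloud* is a Markov kernel $Q$ from $\mathbb X$ to $\mathbb X^K$. A *selection rule* is a collection of non-negative measurable functions $h_1,\dots,h_K$ on $\mathbb X^{1+K}$ whose sum is at most one.

> **Algorithm 1** (one multiproposal transition from $x$).
> 1. Draw $\mathbf y=(y_1,\dots,y_K)\sim Q(x,\cdot)$.
> 2. Move to $y_i$ with probability $h_i(x,\mathbf y)$, for $i=1,\dots,K$, and otherwise remain at $x$.

Procedures that use auxiliary randomness are included, by taking $h_i$ to be the conditional probability of selecting $y_i$.

We describe a kernel $P$ through its *flow* $\mu_P(dx,dy)=\mathbf 1(x\ne y)\pi(dx)P(x,dy)$, and identify kernels with the same flow. The kernel is $\pi$-reversible exactly when $\mu_P$ is symmetric. For $F:\mathbb X\to\mathbb R^n$, let $\mathrm{Var}_\pi(F)$ be the sum of the variances of its components, and set
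$$
\mathcal E_P(F)=\frac12\int\|F(y)-F(x)\|^2\mu_P(dx,dy),\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Var}_\pi(f)},
$$
where $f$ ranges over non-constant real functions in $L^2(\pi)$. An inequality $\mu_P\ge a\mu_{P'}$ is a Peskun ordering with constant $a$. It gives $\mathrm{Gap}(P)\ge a\,\mathrm{Gap}(P')$, and a similar comparison of asymptotic variances (Zanella, 2020, Thm. 2).

The *average marginal* of a cloud is $\tilde Q=K^{-1}\sum_iQ_i$, where $Q_i(x,\cdot)$ is the law of $y_i$. We write $\pi\otimes\tilde Q$ for the measure $\pi(dx)\tilde Q(x,dy)$. The following two families produce $\pi$-reversible kernels.

**Example 1** (Multiple-try Metropolis). Fix a weight function $w:\mathbb X^2\to[0,\infty)$. Draw the candidates independently from $\tilde Q(x,\cdot)$ and let $S=\sum_jw(x,y_j)$. If $S=0$, remain at $x$. Otherwise pick $y=y_i$ with probability $w(x,y_i)/S$, draw shadow points $y'_j\sim\tilde Q(y,\cdot)$ independently for $j\neq i$, and let $S'=w(y,x)+\sum_{j\ne i}w(y,y_j')$. Accept $y$ with probability
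$$
\min\left\{1,\ \frac{w(y,x)\pi(dy)\tilde Q(y,dx)}{w(x,y)\pi(dx)\tilde Q(x,dy)}\,\frac{S}{S'}\right\},\tag{1}
$$
read as zero if $w(y,x)=0$. Throughout, MTM refers to this version with independent candidates.

**Example 2** (Generalised Metropolis-Hastings). Following Pozza and Zanella (2024, Appendix A.2), we call $(Q,h)$ a GMH scheme if, for each $i$, the measure $h_i(x,\mathbf y)\pi(dx)Q(x,d\mathbf y)$ is unchanged when $x$ and $y_i$ are exchanged. One instance is the *star-shaped scheme* of Tjelmeland (2004) on $\mathbb R^d$. It sets $y_j=x+\eta_0+\eta_j$, where the half-steps $\eta_0,\dots,\eta_K$ are independent draws from a symmetric density, and picks one of $x,y_1,\dots,y_K$ with probability proportional to the target density.

### 2.1 Schemes with a common average marginal

Fix $\pi$, $\tilde Q$ and $K$. Let $\mathcal P_K$ be the set of $\pi$-reversible kernels that Algorithm 1 can produce from a cloud with average marginal $\tilde Q$, and define
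$$
G_K=\sup_{P\in\mathcal P_K}\mathrm{Gap}(P).
$$
We write $G_K^{\rm ind}$, $G_K^{\rm MTM}$ and $G_K^{\rm GMH}$ when the supremum is restricted to, respectively, independent draws from $\tilde Q$, Example 1 and Example 2.

Let $\tilde P$ be the MH kernel with proposal $\tilde Q$. Its flow $\tilde\mu$ is the largest symmetric off-diagonal measure below $\pi\otimes\tilde Q$ (Tierney, 1998). Any $P\in\mathcal P_K$ has a symmetric flow below $K\pi\otimes\tilde Q$, so that
$$
\mu_P\le K\tilde\mu.\tag{2}
$$
This is Theorem 1 of Pozza and Zanella (2024).

## 3 Attainable kernels and spectral gaps of multiproposal MCMC algorithms

### 3.1 A converse Peskun ordering result

Our first result says that (2) is the only constraint on $\mathcal P_K$, and that independent candidates almost exhaust it. Below, $I$ denotes the identity kernel.

**Theorem 1.** *Let $P$ be a $\pi$-reversible kernel.*

*(i) We have $P\in\mathcal P_K$ if and only if $\mu_P\le K\tilde\mu$.*

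*(ii) If $P\in\mathcal P_K$ and $n\ge1$, there is a rule that selects among $n$ independent draws from $\tilde Q$ and has kernel $aP+(1-a)I$, where $a=1-(1-1/K)^n$.*

**Corollary 1.** *Let $\alpha_K=1-(1-1/K)^K$, which exceeds $1-1/e$. Then $\alpha_KG_K\le G_K^{\rm ind}\le G_K$.*

Part (ii) is stronger than a comparison of gaps. The independent scheme runs the original chain, apart from pauses that do not depend on the state, so the comparison also applies during burn-in. With optimal selection on both sides, a coupling of two candidates is worth at most a factor $4/3$, and a coupling of any number at most $e/(e-1)$. This holds even for couplings built with full knowledge of $\pi$.

**Remark 1** (Related results). Chang et al. (2022) showed that a linear gain can occur in model selection problems. Yang and Liu (2023) and Caprio et al. (2025) analyse MTM with given weights, and Bédard et al. (2012) compare particular couplings in a diffusion limit. The device behind part (ii) is single-item contention resolution (Feige and Vondrák, 2006), and $e/(e-1)$ is known in stochastic optimisation as the correlation gap (Agrawal et al., 2012).

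### 3.2 An ordering between multiple-try and generalised Metropolis-Hastings schemes

At a further constant cost, the selection rule can be taken to be the classical one. Define
$$
\beta_K=E\left\{\frac1{1+\max(N,N')}\right\},
$$
where $N$ and $N'$ are independent $\mathrm{Binomial}(K-1,1/K)$ variables. As $K\to\infty$, we have $\beta_K\to0.476\ldots$

**Theorem 2.** *For every $P\in\mathcal P_K$ there is a weight function $w:\mathbb X^2\to[0,1]$ whose MTM kernel $P_w$ satisfies*
$$
\mu_{P_w}\ge\frac{K}{3K-2}\,\mu_P.\tag{3}
$$
*In particular, $G_K^{\rm MTM}\ge G_K/3\ge G_K^{\rm GMH}/3$.*

*Suppose further that the weights of the candidates and shadow points are replaced by independent Bernoulli variables with those means, the term $w(y,x)$ in $S'$ by $1$, and (1) by $\min(1,S/S')$. Then the kernel remains $\pi$-reversible and the constant in (3) improves to $\beta_K$.*

The Bernoulli version has the same form as the contention resolution scheme for bipartite matchings of Bruggmann and Zenklusen (2022), where the constant $0.476\ldots$ also appears. The next result shows that $\alpha_K$ is sharp for every $K$, and that the constant in (3) cannot exceed $\beta_K$.

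**Proposition 1.** *Let $K\ge2$, let $\tilde Q(x,\cdot)$ be uniform on $\mathbb X=[0,1)$, and let $\pi$ be uniform on a set $A$ of length $1/K$. Then*
$$
G_K=1,\qquad G_K^{\rm ind}=\alpha_K,\qquad G_K^{\rm MTM}=\beta_K.
$$
*Moreover, for every cloud $Q$ with average marginal $\tilde Q$ and every $\epsilon>0$, there is such a set $A$ for which all $\pi$-reversible kernels based on $Q$ have gap at most $\alpha_K+\epsilon$.*

When $A$ is an interval, the value $1$ is attained by a randomly shifted lattice, so stratification can realise the full gain. The last assertion gives independent candidates a minimax property: no method of coupling that ignores the target can guarantee a larger fraction of $G_K$.

GMH schemes behave differently. Their unselected candidates must be plausible from both the old and the new state, and this limits the move regardless of $K$.

**Theorem 3.** *Let $K\ge2$ and let $P\in\mathcal P_K$ arise from a GMH scheme. If $X\sim\pi$ and $Y\mid X\sim\tilde Q(X,\cdot)$, then*
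$$
\mathcal E_P(f)\le\frac{2K}{K-1}\,E\big[\mathrm{Var}\{f(X)\mid Y\}\big],\qquad f\in L^2(\pi).\tag{4}
$$
*If $\tilde Q$ is $\pi$-reversible, then $G_K^{\rm GMH}\le5\,\mathrm{Gap}(\tilde P)$.*

The expectation in (4) is the Dirichlet form of the data augmentation chain that draws $Y$ given $X$ and then redraws $X$ given $Y$. Thus no GMH scheme improves on that chain by more than a factor of four, however many candidates it uses.

**Example 3** (A separation of order $K$). Let $\pi$ be uniform on $[0,2)$. With probability $1/K$, let $\tilde Q(x,\cdot)$ draw from $\pi$, and otherwise let it draw uniformly from whichever of $[0,1)$ and $[1,2)$ contains $x$. This kernel is $\pi$-reversible, and testing with the indicator of $[0,1)$ gives $\mathrm{Gap}(\tilde P)\le1/K$. The kernel $P(x,\cdot)=\pi$ satisfies (2), so Theorems 1–3 yield
$$
G_K^{\rm MTM}\ge1/3,\qquad G_K^{\rm GMH}\le5/K.
$$

**Remark 2** (Computing the weights). If $P$ arises from $(Q,h)$ and $J$ is a uniformly chosen index, the weight in Theorem 2 is $w(x,y)=E\{h_J(x,\mathbf Y)\mid Y_J=y\}$ for $y\ne x$. A Bernoulli variable with this mean is obtained by completing $y$ to a cloud and running the original rule. Doing so for every candidate multiplies the work by a factor of order $K$, so dependent clouds can still be valuable for making a good rule cheap. Our results order the two families, and make no claim about default choices of weights.

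### 3.3 Spectral gap of the best scheme for arbitrary targets

Since $G_K$, $G_K^{\rm ind}$ and $G_K^{\rm MTM}$ agree up to a factor of three, it remains to determine $G_K$. This can be done in terms of the single proposal chain alone.

**Theorem 4.** *The supremum defining $G_K$ is attained, and*
$$
G_K=\inf_{F,g}\ \frac{\pi(g)+\frac K2\int\big\{\|F(y)-F(x)\|^2-g(x)-g(y)\big\}_+\,\tilde\mu(dx,dy)}{\mathrm{Var}_\pi(F)}.\tag{5}
$$
*The infimum is over $n\geq 1$ and bounded measurable $F:\mathbb X\to\mathbb R^n$ and $g:\mathbb X\to[0,\infty)$, with $\mathrm{Var}_\pi(F)>0$. In particular, $G_K$ is a non-decreasing concave function of $K$.*

Taking $g=0$ recovers $G_K\le K\,\mathrm{Gap}(\tilde P)$. Taking $g$ constant gives logarithmic bounds of the type in Corollary 2 of Pozza and Zanella (2024). Non-constant $g$ expresses a further obstruction, which is best seen on sets. Define
$$
\Psi_K=\inf_{A,B}\ \frac{\pi(B)+K\tilde\mu\{(A\setminus B)\times(A^c\setminus B)\}}{\pi(A)},
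$$
where $A$ and $B$ are measurable and $0<\pi(A)\le1/2$.

**Corollary 2.** *For every $\pi$, $\tilde Q$ and $K$,*
$$
\frac{\Psi_K^2}{32(1+\log K)}\le G_K\le2\Psi_K.\tag{6}
$$

A chain can have difficulty leaving $A$ because the necessary moves are rarely made, or because they pass through a set $B$ of rarely visited states. Additional candidates widen the first kind of bottleneck linearly and leave the second untouched. Up to the usual square and a logarithm, (6) says that these are the only obstructions.

**Remark 3** (Related results). Theorem 1 turns the design of MP-MCMC into a fastest mixing problem (Boyd et al., 2004), on a general state space and with capacities on the moves. Without capacities, and on finite graphs, the dual formula is due to Boyd et al. (2004) and Roch (2005). Cheeger inequalities for that problem were obtained by Olesker-Taylor and Zanetti (2024), Kwok et al. (2022) and Jain et al. (2022), from whom we borrow the use of random projections. The quantity $\Psi_K$ combines their vertex expansion with ordinary conductance, and $\log K$ replaces the logarithm of the number of states or of the degree, both of which may be infinite here.

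## 4 Analysis for random walk schemes on Gaussian targets

Section 3 keeps $\tilde Q$ fixed, whereas a user would tune it separately for each method. We now show that tuning does not remove the separation, under the log-concavity and random walk assumptions of Pozza and Zanella (2024).

**Assumption 1.** The target is $\pi=N(0,\Sigma)$ on $\mathbb R^d$, with $\Sigma=\mathrm{diag}(\kappa\mathbb I_r,\mathbb I_{d-r})$ and $1\le r\le d/2$. The average marginal is $\tilde Q(x,\cdot)=N(x,\sigma^2\mathbb I_d)$.

Here $\kappa$ is the condition number and $r$ is the number of slow directions. We write $\asymp$ for equality up to universal constant factors.

**Theorem 5.** *There is a universal $K_0$ such that, under Assumption 1, if $K_0\le K\le e^d$ and $\kappa\ge1+(\log K)/r$, then*
$$
\sup_{\sigma>0}G_K\ \asymp\ \sup_{\sigma>0}G_K^{\rm MTM}\ \asymp\ \frac{\log K}{\kappa d}\left(1+\frac{\log K}{r}\right),\qquad \sup_{\sigma>0}G_K^{\rm GMH}\ \asymp\ \frac{\log K}{\kappa d}.
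$$

Optimally tuned MH has gap of order $1/(\kappa d)$, by Andrieu et al. (2024, Thm. 1) and (A.5) below with $K=1$. For $r=1$, the best speed-up is therefore of order $(\log K)^2$ for MTM and $\log K$ for GMH.

One logarithm comes from the larger step-size that $K$ candidates allow, and is available to both families. The other comes from selecting a candidate that has moved unusually far in the slow direction, which Theorem 3 rules out for GMH. This second gain is shared among the slow directions and disappears once $r$ reaches $\log K$. Thus the squared logarithm in the theory of Pozza and Zanella (2024) and the single logarithm in their simulations both occur as optimal speed-ups.

## Appendix: Proofs and auxiliary lemmas

### A.1 Proof of Theorem 1 and Corollary 1

Necessity in (i) is (2). Conversely, let $\mu_P\le K\tilde\mu$. Since $\tilde\mu\le\pi\otimes\tilde Q$, there is a measurable $w:\mathbb X^2\to[0,1]$, vanishing on the diagonal, such that $\mu_P=Kw\,\pi\otimes\tilde Q$. Put $p(x)=\int w(x,y)\tilde Q(x,dy)$. The first marginal of $\mu_P$ is $Kp(x)\pi(dx)$ and is at most $\pi$. After setting $w(x,\cdot)=0$ for $x$ in a $\pi$-null set, we therefore have
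$$
\mu_P=Kw\,\pi\otimes\tilde Q,\qquad 0\le w\le1,\qquad p(x)\le1/K\ \text{ for all }x.\tag{A.1}
$$

For (i), given $x$, draw an index $T\in\{0,\dots,K\}$ with $\Pr(T=i)=p(x)$ for $i\ge1$. If $T\ge1$, draw $y_T$ from the law proportional to $w(x,y)\tilde Q(x,dy)$. Draw every other candidate from the law proportional to $\{1-w(x,y)\}\tilde Q(x,dy)$. Each candidate then has law $w\tilde Q+(1-w)\tilde Q=\tilde Q$. Moving to $y_T$ when $T\ge1$ produces the flow $Kw\,\pi\otimes\tilde Q=\mu_P$.

For (ii), mark each of the $n$ independent candidates with probability $w(x,y_i)$, and choose uniformly among the marked ones, if there are any. For $p=p(x)>0$, the chosen point has sub-probability law
$$
\theta(p)\,Kw(x,y)\tilde Q(x,dy),\qquad \theta(p)=\frac{1-(1-p)^n}{Kp}=\frac1K\sum_{j=0}^{n-1}(1-p)^j.
$$
As $\theta$ is non-increasing, $\theta(p)\ge\theta(1/K)=a$. Accepting the chosen point with probability $a/\theta(p)$ produces the flow $a\mu_P$.

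Corollary 1 follows by taking $n=K$. ∎

### A.2 Proof of Theorem 2

Take $w$ as in (A.1). The measure $w\,\pi\otimes\tilde Q$ is symmetric, so (1) reduces to $\min(1,S/S')$. Each of the $K$ indices contributes equally to the flow, and hence
$$
\mu_{P_w}(dx,dy)=Kw(x,y)\pi(dx)\tilde Q(x,dy)\,E\left\{\frac{\min(1,S/S')}{S}\right\}=\mu_P(dx,dy)\,E\left\{\frac1{\max(S,S')}\right\}.
$$
The expectations are conditional on the current state being $x$ and the first candidate being $y$. Since $w\le1$,
$$
\max(S,S')\le1+\sum_{j\ge2}w(x,Y_j)+\sum_{j\ge2}w(y,Y_j').
$$
The right-hand side has mean $1+(K-1)\{p(x)+p(y)\}\le(3K-2)/K$, and Jensen's inequality gives (3).

For Bernoulli weights, the same calculation gives the flow
$$
\mu_P(dx,dy)\,E\left\{\frac{1}{1+\max(N_x,N_y)}\right\},
$$
where $N_x$ and $N_y$ are independent binomial variables with $K-1$ trials and success probabilities $p(x)$ and $p(y)$. This flow is symmetric. It is at least $\beta_K\mu_P$ because $p\le1/K$. ∎

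### A.3 Proof of Proposition 1

The kernel $P(x,\cdot)=\pi$ satisfies (2) and has gap one, so $G_K\ge1$ and $G_K^{\rm ind}\ge\alpha_K$. MTM with $w(x,y)=\mathbf 1_A(y)$ has kernel $\beta_K\pi+(1-\beta_K)I$, so $G_K^{\rm MTM}\ge\beta_K$.

For the upper bounds, let $P$ be $\pi$-reversible and let $b=\mu_P(\mathbb X^2)$ be its average probability of moving. The set on which this probability is at most $b$ has positive measure. The indicator of any subset $C$ of it with $0<\pi(C)<1$ gives $\mathrm{Gap}(P)\le b/\{1-\pi(C)\}$. Since $\pi$ has no atoms, $\mathrm{Gap}(P)\le b$. This proves $G_K\le1$. A move requires a candidate in $A$, so it also proves $G_K^{\rm ind}\le\alpha_K$.

Now consider MTM with an arbitrary weight function, started from $X\sim\pi$. Let $W_i$ and $W_i'$ be the forward and reverse normalised weights associated with index $i$, with $0/0=0$. Then
$$
b=\sum_iE\{\mathbf 1_A(Y_i)\min(W_i,W_i')\}.
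$$
Let $M$ be the number of candidates in $A$, and $N'$ the number of shadow points in $A$. The latter is independent of $(X,\mathbf Y)$. Put $\lambda(j,k)=\mathbf 1(j>k)+\mathbf 1(j=k)/2$, so that
$$
\min(W_i,W_i')\le\lambda(M-1,N')W_i+\lambda(N',M-1)W_i'.
$$
Given $Y_i\in A$, the pairs $(X,\mathbf Y_{-i})$ and $(Y_i,\mathbf Y'_{-i})$ are exchangeable, so the two terms on the right have the same mean. Using $\sum_i\mathbf 1_A(Y_i)W_i\le\mathbf 1(M\ge1)$, we obtain
$$
b\le2E\{\mathbf 1(M\ge1)\lambda(M-1,N')\}.
$$
This bound does not depend on $w$, and both inequalities are equalities for $w(x,y)=\mathbf 1_A(y)$. It therefore equals $\beta_K$.

Finally, fix $Q$. Split $[0,1)$ into $nK$ equal cells, and let $A$ be the union of $n$ cells chosen uniformly at random. Any reversible rule has gap at most $K\int_A\Pr(\text{the cloud at }x\text{ meets }A\mid A)\,dx$. The mean of this bound over $A$ is
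$$
\int_0^1\Pr(\text{the cloud at }x\text{ meets }A\mid x\in A)\,dx.
$$
The cloud meets the cell of $x$ with probability at most $1/n$. It occupies at most $K$ of the other $nK-1$ cells, of which $n-1$ random ones belong to $A$. The integrand is thus at most
$$
\frac1n+1-\prod_{j=1}^{K}\left(1-\frac{n-1}{nK-j}\right),
$$
which tends to $\alpha_K$ as $n\to\infty$. ∎

### A.4 Proof of Theorem 3

Let $X\sim\pi$ and $\mathbf Y\sim Q(X,\cdot)$, and let $T$ be the selected index, with $T=0$ if none is selected. Obtain $(X',\mathbf Y')$ from $(X,\mathbf Y)$ by exchanging $X$ and $Y_T$ when $T\ge1$. By the GMH condition, this operation preserves the law restricted to each event $\{T=i\}$. Hence $(X',\mathbf Y')$ has the same law as $(X,\mathbf Y)$.

Let $J$ be an independent uniform index in $\{1,\dots,K\}$. Both $(X,Y_J)$ and $(X',Y_J')$ have law $\pi\otimes\tilde Q$, and $Y_J=Y_J'$ when $J\ne T$. For any measurable $\phi$, it follows that
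$$
\{f(X')-f(X)\}^2\,\mathbf 1(J\ne T)\le2\{f(X)-\phi(Y_J)\}^2+2\{f(X')-\phi(Y_J')\}^2.
$$
Taking expectations gives
$$
\mathcal E_P(f)\le\frac{2K}{K-1}\,E\big[\{f(X)-\phi(Y)\}^2\big].\tag{A.2}
$$
The choice $\phi(Y)=E\{f(X)\mid Y\}$ proves (4).

If $\tilde Q$ is $\pi$-reversible, then $\tilde P=\tilde Q$, and $\phi=f$ gives $\mathcal E_P(f)\le4K(K-1)^{-1}\mathcal E_{\tilde P}(f)$. Combining this with (2) completes the proof, since $\min\{K,4K/(K-1)\}\le5$. ∎

### A.5 Proof of Theorem 4

We use the following case of the minimax theorem of Fan (1953). Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal V$ be convex. If $\Lambda:\mathcal U\times\mathcal V\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_u\inf_v\Lambda=\inf_v\max_u\Lambda$.

**Lemma 1.** *For every bounded measurable symmetric function $\rho$ on $\mathbb X^2$,*
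$$
\max_{P\in\mathcal P_K}\frac12\int\rho\,d\mu_P=\inf_g\left[\pi(g)+\frac K2\int\{\rho(x,y)-g(x)-g(y)\}_+\,\tilde\mu(dx,dy)\right],
$$
*where $g$ ranges over bounded non-negative measurable functions.*

*Proof.* Let $\mathcal U$ be the set of symmetric $u\in L^\infty(\tilde\mu)$ with $0\le u\le1$, which is convex and weak* compact. Let $\mathcal U_0$ be the closed convex subset on which $K\int g(x)u(x,y)\tilde\mu(dx,dy)\le\pi(g)$ for all $g$. This condition says that the marginals of $Ku\tilde\mu$ are at most $\pi$. By Theorem 1, the flows of the kernels in $\mathcal P_K$ are exactly the measures $Ku\tilde\mu$ with $u\in\mathcal U_0$. Consider
$$
\Lambda(u,g)=\pi(g)+\frac K2\int\{\rho(x,y)-g(x)-g(y)\}\,u(x,y)\,\tilde\mu(dx,dy).
$$
Its infimum over $g$ is $(K/2)\int\rho u\,d\tilde\mu$ if $u\in\mathcal U_0$, and $-\infty$ otherwise. Its maximum over $u\in\mathcal U$ is attained at the indicator of $\{\rho(x,y)>g(x)+g(y)\}$. The minimax theorem gives the claim. ∎

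*Proof of Theorem 4.* Write $\rho_F(x,y)=\|F(y)-F(x)\|^2$, and let $\mathcal V$ be the set of all $\rho_F$ with $F$ bounded and $\mathrm{Var}_\pi(F)=1$. This set is convex, because $t\rho_F+(1-t)\rho_{F'}$ corresponds to the concatenation $(t^{1/2}F,(1-t)^{1/2}F')$.

For every $\pi$-reversible $P$,
$$
\mathrm{Gap}(P)=\inf_{\rho\in\mathcal V}\frac12\int\rho\,d\mu_P.
$$
One inequality follows by summing over the components of $F$. The other follows because $\mathcal E_P$ is continuous on $L^2(\pi)$ and bounded functions are dense. Applying the minimax theorem on $\mathcal U_0\times\mathcal V$ shows that $G_K$ is attained and that
$$
G_K=\inf_F\frac{D(F)}{\mathrm{Var}_\pi(F)},\qquad D(F)=\max_{P\in\mathcal P_K}\mathcal E_P(F).\tag{A.3}
$$
Lemma 1 turns (A.3) into (5). The right-hand side of (5) is an infimum of non-decreasing affine functions of $K$, which gives the last claim. ∎

### A.6 Proof of Corollary 2

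Let $P\in\mathcal P_K$. Separating the moves that start or end in $B$, and using (2) for the others, we get
$$
\mu_P(A\times A^c)\le\pi(A\cap B)+\pi(A^c\cap B)+K\tilde\mu\{(A\setminus B)\times(A^c\setminus B)\}.
$$
Testing with $\mathbf 1_A$ gives the upper bound in (6).

For the lower bound, we first show that every bounded real function $f$ satisfies
$$
D(f)\ge\Psi_K^2\,\mathrm{Var}_\pi(f)/16.\tag{A.4}
$$
Subtract a median from $f$, and let $u$ be whichever of the positive and negative parts has the larger norm. With $v=u^2$, we have $\pi(v)\ge\mathrm{Var}_\pi(f)/2$ and $\pi(v>0)\le1/2$.

Fix a bounded $g\ge0$. For $t>0$, put $A_t=\{v>t\}$ and $B_t=\{|v-t|\le g\}$, so that $\int_0^\infty\pi(B_t)\,dt\le2\pi(g)$. A pair $(x,y)$ belongs to $(A_t\setminus B_t)\times(A_t^c\setminus B_t)$ exactly when $v(y)+g(y)<t<v(x)-g(x)$. Applying the definition of $\Psi_K$ to $(A_t,B_t)$, integrating over $t$ and using the symmetry of $\tilde\mu$, we obtain
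$$
\Psi_K\,\pi(v)\le2\pi(g)+\frac K2\int\{|v(y)-v(x)|-g(x)-g(y)\}_+\,\tilde\mu(dx,dy).
$$
Since $g$ is arbitrary, Lemma 1 provides $P\in\mathcal P_K$ such that
$$
\frac{\Psi_K}{2}\,\pi(v)\le\frac12\int|u(y)-u(x)|\{u(x)+u(y)\}\,d\mu_P\le\{2\mathcal E_P(u)\,\pi(v)\}^{1/2},
$$
where the last step is the Cauchy–Schwarz inequality. As $\mathcal E_P(u)\le\mathcal E_P(f)$, this proves (A.4).

Now let $F:\mathbb X\to\mathbb R^n$ be bounded, and put $f=\gamma^\top F$ with $\gamma\sim N(0,\mathbb I_n)$. Then $\rho_f=\chi\rho_F$, where $\chi(x,y)$ has a $\chi^2_1$ law whenever $\rho_F(x,y)>0$. For $t\ge0$, the inequality $\chi\le t+(\chi-t)_+$ and (2) give
$$
D(f)\le tD(F)+\frac K2\int(\chi-t)_+\,\rho_F\,d\tilde\mu.
$$
Combine this with (A.4) and average over $\gamma$. Since $E\,\mathrm{Var}_\pi(f)=\mathrm{Var}_\pi(F)$ and $E(\chi-t)_+\le2e^{-t/2}$, we find
$$
\Psi_K^2\,\mathrm{Var}_\pi(F)/16\le tD(F)+2Ke^{-t/2}\mathcal E_{\tilde P}(F).
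$$
Theorem 1 gives $\tilde P\in\mathcal P_K$, so $\mathcal E_{\tilde P}(F)\le D(F)$. Taking $t=2\log K$ and using (A.3) completes the proof. ∎

### A.7 Proof of Theorem 5

In this section $c$ and $C$ denote positive universal constants, which may change between lines. We first bound the gap of star-shaped schemes, ending with the standard close coupling argument (see Andrieu et al., 2024).

**Lemma 2.** *Let $P$ be the star-shaped scheme for $\pi=N(0,\mathbb I_d)$ with $n\ge320^2$ candidates and half-step $\eta$. Suppose that $E\|\eta\|^2\le(\log n)/2000$. Suppose also that, for some $\delta\in(0,1]$, the laws of $\eta$ and $\eta+v$ are within $1/10$ in total variation whenever $\|v\|\le\delta$. Then $\mathrm{Gap}(P)\ge c\delta^2$.*

*Proof.* Fix $x$ and write $\Delta_j=\eta_0+\eta_j$. If $x\ne0$, the variables $-x^\top\eta_0,x^\top\eta_1,\dots,x^\top\eta_n$ are independent with a common continuous law. The number of indices with $x^\top\Delta_j\le0$ is then uniform on $\{0,\dots,n\}$. If $x=0$, this number is $n$. In both cases it is at least $n/20$ with probability at least $0.94$.

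Markov's inequality gives $\Pr(\|\Delta_j\|^2>\log n)\le1/1000$. Applying it again, more than $n/40$ indices have $\|\Delta_j\|^2>\log n$ with probability at most $0.04$. Hence, with probability at least $0.9$, at least $n/40$ candidates satisfy
$$
\pi(y_j)/\pi(x)=\exp(-x^\top\Delta_j-\|\Delta_j\|^2/2)\ge n^{-1/2}.
$$
On this event $\sum_j\pi(y_j)\ge8\pi(x)$. The chain therefore moves with probability at least $0.8$ from every $x$.

A transition can be performed by choosing a candidate with probability proportional to $\pi(y_j)$, and then deciding whether to move to it. If $\|x-x'\|\le\delta$, we can couple the two centres $x+\eta_0$ and $x'+\eta_0'$ to coincide with probability at least $0.9$, and then use the same candidates and the same choice. Thus $P(x,\cdot)$ and $P(x',\cdot)$ are within $0.1+0.2+0.2=1/2$ in total variation.

Given $A$, let $A_1=\{x\in A:P(x,A^c)<1/4\}$ and $A_2=\{x\in A^c:P(x,A)<1/4\}$, and let $A_3$ be the complement of their union. The sets $A_1$ and $A_2$ are at distance at least $\delta$, so the Gaussian isoperimetric inequality gives $\pi(A_3)\ge c\delta\min\{\pi(A_1),\pi(A_2)\}$. Since $\delta\le1$, this implies $\pi(A_3)\ge c\delta\min\{\pi(A),\pi(A^c)\}$. By reversibility, $2\mu_P(A\times A^c)\ge\pi(A_3)/4$. The conductance is therefore at least $c\delta$, and the gap is at least half its square (Lawler and Sokal, 1988). ∎

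*Proof of Theorem 5.* Write $\ell=\log K$, and take $K_0$ large enough that $d\ge\ell\ge8$.

*Upper bounds.* For any $\Delta\in\mathbb R^d$, bounding a minimum by a geometric mean gives
$$
\int\min\{\pi(x),\pi(x+\Delta)\}\,dx\le\exp(-\Delta^\top\Sigma^{-1}\Delta/8).
$$
Test with $f(x)=x_1$, use (2), and retain only the last $d-r\ge d/2$ coordinates in the exponent. Averaging over $\Delta\sim N(0,\sigma^2\mathbb I_d)$ yields
$$
G_K\le\frac{K\sigma^2}{2\kappa}\left(1+\frac{\sigma^2}{4}\right)^{-d/4}.\tag{A.5}
$$
Let $\sigma_*^2=4(K^{4/d}-1)$, so that $16\ell/d\le\sigma_*^2\le C\ell/d$. The right-hand side of (A.5) decreases for $\sigma^2\ge16/(d-4)$, a range that contains $\sigma_*^2$. Hence $G_K\le\sigma_*^2/(2\kappa)$ for all $\sigma\ge\sigma_*$.

For $\sigma\le\sigma_*$, inequality (A.2) with $f(x)=\phi(x)=x_1$ gives $G_K^{\rm GMH}\le4\sigma_*^2/\kappa$. For general schemes, let $F(x)=(x_1,\dots,x_r)$, which has $\mathrm{Var}_\pi(F)=\kappa r$. By Jensen's inequality applied to $t\mapsto e^{t/4}$, the maximum of $K$ arbitrarily dependent variables whose average law is $\chi_r^2$ has mean at most $4\log(2^{r/2}K)\le2r+4\ell$. Therefore
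$$
\mathrm{Gap}(P)\le\frac{E\max_i\|F(Y_i)-F(X)\|^2}{2\kappa r}\le\frac{\sigma_*^2}{\kappa}\left(1+\frac{2\ell}{r}\right),\qquad P\in\mathcal P_K.
$$
This proves all the upper bounds.

*Lower bound for GMH.* Put $\epsilon=10^{-4}$ and $\sigma^2=\epsilon\ell/d$. Use the star-shaped scheme with $K$ candidates and half-step $N(0,\sigma^2\mathbb I_d/2)$, whose average marginal is $\tilde Q$. After the change of variables $x\mapsto\Sigma^{-1/2}x$, Lemma 2 applies with $\delta=\sigma/(30\kappa^{1/2})$. The gap is thus at least $c\ell/(\kappa d)$.

*Lower bound for MTM.* Keep the same $\sigma$, and put $s^2=\sigma^2(1+\epsilon\ell/r)$. The assumption on $\kappa$ gives $s^2/\kappa\le\sigma^2$. Let $P$ be the star-shaped scheme with $n=\lfloor K^{1/2}\rfloor$ candidates, whose half-step consists of two independent blocks:

- the first $r$ coordinates are $N(0,s^2\mathbb I_r/2)$, conditioned to have squared norm at most $25rs^2$;
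- the other coordinates are $N(0,\sigma^2\mathbb I_{d-r}/2)$.

The conditioning event has probability at least $49/50$. After the change of variables, $E\|\eta\|^2\le\epsilon\ell/2\le(\log n)/2000$. A shift of norm at most $\delta=s/(30\kappa^{1/2})$ changes the law of $\eta$ by at most $2/50+2^{1/2}/60<1/10$ in total variation. For $K_0$ large, Lemma 2 gives $\mathrm{Gap}(P)\ge cs^2/\kappa$.

It remains to check that $P\in\mathcal P_K$. In the original coordinates, let $\Delta\in\mathbb R^r$ be the first block of a candidate's increment. Its density vanishes for $\|\Delta\|^2>100rs^2$, and is at most twice that of $N(0,s^2\mathbb I_r)$. Its ratio to the density of $N(0,\sigma^2\mathbb I_r)$ is therefore at most
$$
2\exp\{50rs^2(\sigma^{-2}-s^{-2})\}=2K^{50\epsilon}.
$$
The second block is independent of the first and has law $N(0,\sigma^2\mathbb I_{d-r})$. Hence
$$
\mu_P\le2nK^{50\epsilon}\,\pi\otimes\tilde Q\le K\,\pi\otimes\tilde Q.
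$$
As $\mu_P$ is symmetric, it satisfies (2), and Theorem 1 gives $P\in\mathcal P_K$. Theorem 2 now yields
$$
G_K\ge G_K^{\rm MTM}\ge\frac{\mathrm{Gap}(P)}{3}\ge\frac{c\,\ell}{\kappa d}\left(1+\frac{\ell}{r}\right).\qquad∎
$$
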